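# Heilbronn's Problem in the Unit Triangle: Lower Bounds for Branch-and-Bound Certificates

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how large a branch-and-bound tree must be to certify, within a factor of two, the optimum $z_n$ of Sudermann-Merx's mixed-integer model for Heilbronn's problem with $n$ points in a triangle. A tree that branches on single coordinates and orientation variables needs $2^{(1/6-o(1))n}$ leaves, even if every leaf is bounded using the exact convex hull of all bilinear products and integral orientations. If the free points are also sorted by abscissa, such a tree still needs $2^{n^{1/6-o(1)}}$ leaves. For uniform bisection with McCormick relaxations we obtain matching bounds: up to relabelling, $(\Theta(1)/(nz_n))^n$ boxes survive pruning, which is at least $n^{(1/6-o(1))n}$. The results are asymptotic and use no complexity assumption.

## 1 Introduction

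Heilbronn's problem is to choose $n$ points in a convex region so that the smallest triangle they span is as large as possible. We take the region $\mathcal T=\{(x,y):x,y\ge0,\ x+y\le1\}$ and denote the optimal area by $\Delta_n$.

Several small cases have recently been certified, within solver tolerances, by mixed-integer quadratically constrained programming [1, 2, 3]. For $\mathcal T$, Sudermann-Merx [1] confines four points to the boundary and solves $n=5,6,7,8$ in $0.2$, $3.6$, $22.6$ and $2324$ seconds. He proposes larger $n$ as a next step. One would like to know whether better branching rules, tighter convexifications of the products, or further symmetry breaking can stop this growth.

We prove that, for branching on single coordinates and orientation variables, the first two cannot: every certificate with a constant relative gap has exponential size (Theorem 1). Sorting the free points, as is done for the square in [2], leaves a stretched exponential lower bound (Theorem 2). Under uniform bisection with McCormick relaxations, the search is superexponential even after all relabellings are identified, and we determine its size up to a factor $2^{O(n)}$ (Theorem 3).

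The difficulty is that the number to be certified is unknown, even in order of magnitude. For Theorem 1 we therefore build relaxed solutions out of unknown optimal configurations with fewer points. This requires a form of the boundary structure of [1] that holds for all large $n$ (Proposition 1).

## 2 Preliminaries

### 2.1 Known asymptotic bounds

Komlós, Pintz and Szemerédi [6] and Cohen, Pohoata and Zakharov [7] proved, respectively, that for large $n$

$$c\,\frac{\log n}{n^2}\ \le\ \Delta_n\ \le\ n^{-7/6+o(1)}.\tag{1}$$

Both bounds hold for the triangle and the unit square alike, since each contains an affine image of the other. A recent preprint [8] improves the lower bound by a small power of $n$, which we do not need. Throughout, $c$ and $C$ denote positive constants, $\log$ is the natural logarithm, and $h=\lceil\log_2n\rceil$.

### 2.2 Boundary structure for large $n$

Let $e_1,e_2,e_3$ be the edges of $\mathcal T$ on $y=0$, $x=0$ and $x+y=1$. We call points $p_i=(x_i,y_i)\in\mathcal T$, $0\le i<n$, an *anchored* configuration if

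$$p_0,p_1\in e_1,\qquad p_2\in e_3,\qquad p_3\in e_2,\qquad x_0\le x_1,\qquad x_0+x_1\le1 .$$

The points $p_0,\dots,p_3$ are the *anchors*, and the labels $i\ge4$ are *free*. Let $z_n$ be the largest minimum triangle area of an anchored configuration. It is positive, nonincreasing in $n$, and at most $\Delta_n$. The computations in [1] give $z_n=\Delta_n$ for $5\le n\le8$ by excluding optima that occupy all three vertices. For general $n$ we use the following substitute.

**Proposition 1 (Anchoring costs few points).** *Let $\rho\ge1$ be an integer and let $4\le m\le n/\rho-8-\sqrt{8/\Delta_n}$. Then $z_m>\rho\Delta_n$.*

We use one classical fact [9, 10]. Every convex polygon $K$ has a minimum-area enclosing triangle such that one side contains an edge of $K$ and all three side midpoints lie in $K$. Step 3 below adapts the argument of [1, Proposition 1].

*Proof. Step 1: rescaling.* Cut $\mathcal T$ into $\rho$ triangles of equal area. One of them contains at least $n/\rho$ points of an optimal configuration, at most six of which lie on its boundary. Map it affinely onto $\mathcal T$. We obtain at least $n/\rho-6$ interior points of $\mathcal T$ whose triangles all have area at least $a:=\rho\Delta_n$.

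*Step 2: peeling.* If the hull of these points is a triangle $pqr_1$, delete $r_1$. The points $p,q$ remain extreme. If the new hull is a triangle $pqr_2$, delete $r_2$, and so on. Suppose that $d$ points are deleted, and let $a_i\le\frac12$ be the area of $pqr_i$.

The points $r_i,r_{i+1},r_{i+2}$ lie in the part of $pqr_i$ cut off by the parallel to $pq$ through $r_{i+2}$. This part has area $(a_i-a_{i+2})^2/a_i$. Hence

$$\sqrt a\le\frac{a_i-a_{i+2}}{\sqrt{a_i}}\le2\bigl(\sqrt{a_i}-\sqrt{a_{i+2}}\bigr).$$

Summing over $i\le d-2$ gives $d\le2+\sqrt{8/a}$. So at least $m$ points remain, and their hull $K$ has at least four vertices.

*Step 3: anchoring.* Since $K$ lies in the interior of $\mathcal T$, the enclosing triangle given by the classical fact has area below $\frac12$. Map it affinely onto $\mathcal T$. All triangles of the configuration now have area greater than $a$.

As $K\ne\mathcal T$, at most one side of $\mathcal T$ lies entirely in $K$. Permute the vertices affinely so that this side is $e_1$ or, if there is none, so that $e_1$ contains an edge of $K$. The ends of this edge are $p_0,p_1$. Each other side meets $K$ in a face that contains its midpoint and is not the whole side. It therefore has a vertex of $K$ in its relative interior, which gives $p_2$ and $p_3$. After applying $(x,y)\mapsto(1-x-y,y)$ and relabelling if necessary, the configuration is anchored. Discard free points until $m$ points are left. ∎

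By (1), $\sqrt{8/\Delta_n}=o(n)$. In particular $z_n>\Delta_{2n}$ for large $n$, so $z_n$ also satisfies (1).

**Remark 1 (Standard anchors).** We will twice use the anchors

$$p_0=(0,0),\qquad p_1=(1,0),\qquad p_2=(0.1,0.9),\qquad p_3=(0,0.9),$$

together with the square $S=[0.2,0.4]^2$. Three anchors, or two anchors and a point of $S$, span an area of at least $\frac1{40}$. Every anchor differs from every point of $S$ by at least $0.1$ in abscissa and $0.2$ in ordinate.

## 3 The Model and Its Certificates

### 3.1 Trees and relaxations

Let $T$ be the set of triples $t=(i,j,l)$ with $i<j<l$. In terms of the products $w_{ij}=x_iy_j$, the signed area of $t$ is

$$A_t(w)=\tfrac12(\omega_{ij}+\omega_{jl}-\omega_{il}),\qquad \omega_{ij}:=w_{ij}-w_{ji}.$$

We write $A_t(p)$ for its value at the exact products of a configuration $p$. Let $X$ be the polytope of anchored configurations. The model of [1] is

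$$\max z\quad\text{s.t.}\quad z\le(2b_t-1)A_t(w),\quad b_t\in\{0,1\}\quad(t\in T),\qquad w_{ij}=x_iy_j,\qquad p\in X.\tag{2}$$

It also fixes $b_t=1$ on the set $T^+$ consisting of the triples of anchors and the triples $(0,1,l)$. These are positively oriented in every anchored configuration without collinear triples. The *sorted model* adds $x_4\le\dots\le x_{n-1}$ to the definition of $X$. Both models have optimum $z_n$.

A *tree* is a finite binary tree in which each inner node branches on one of

$$x_i\le\theta\ \text{ or }\ x_i\ge\theta,\qquad y_i\le\theta\ \text{ or }\ y_i\ge\theta,\qquad b_t=0\ \text{ or }\ b_t=1 .$$

The variable and the threshold are arbitrary. For a node $\nu$, let $X_\nu\subseteq X$ be cut out by the coordinate conditions on the path to $\nu$. We bound $\nu$ by imposing the path conditions in (2), keeping all $b_t$ integral, and relaxing only the products, in one of two ways.

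- The *hull relaxation* requires $(p,w)\in\operatorname{conv}\{(p,(x_iy_j)_{i,j}):p\in X_\nu\}$.
- The *McCormick relaxation* requires $p\in X_\nu$ and the McCormick inequalities [11] for each product, over the smallest box containing $X_\nu$.

If $x_i$ and $y_j$ have ranges of lengths $\alpha$ and $\beta$, the McCormick inequalities imply

$$|w_{ij}-x_iy_j|\le\alpha\beta/4.\tag{3}$$

When both variables are at the midpoints of their ranges, the inequalities are equivalent to (3).

A node is *$\delta$-closed* if its relaxation has no solution with $z>\delta$. A *$\delta$-certificate* is a tree whose leaves are all $\delta$-closed for the hull relaxation. It proves $z_n\le\delta$.

The hull relaxation implies every convex constraint valid for the products over $X_\nu$, including McCormick and semidefinite constraints. Since $b$ stays integral, it also implies all mixed-integer cuts for the resulting relaxations. Our lower bounds on certificates therefore apply to these weaker bounding methods too.

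### 3.2 Creating area by averaging

The first tool shows that averaging can give all triples of a cluster positive area at once, at only a logarithmic loss.

**Lemma 1 (Mixing).** *Let $c=(c_0,\dots,c_{n-1})$ be a configuration, $U$ a set of labels, and $u,v$ vectors with $\det(u,v)=2h\varepsilon$. There is a random configuration with $p_i=c_i$ for $i\notin U$ and $p_i\in\{c_i\pm u,\ c_i\pm v\}$ for $i\in U$, whose mean products $w_{ij}=\mathbb E\,x_iy_j$ satisfy*

$$A_t(w)-A_t(c)=\begin{cases}0&\text{if }|t\cap U|\le1,\\ \pm\varepsilon&\text{if }|t\cap U|=2,\\ \varepsilon&\text{if }|t\cap U|=3.\end{cases}$$

*Proof.* Write the labels with $h$ binary digits, most significant first. Choose $\ell\in\{1,\dots,h\}$ uniformly, and give each string of length $\ell-1$ an independent uniform sign. For $i\in U$, take $u$ or $v$ according as the $\ell$-th digit of $i$ is $0$ or $1$, multiply by the sign of the first $\ell-1$ digits, and call the result $d_i$. Put $d_i=0$ for $i\notin U$, and $p_i=c_i+d_i$. Then $\mathbb E\,d_i=0$.

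Let $i<j$ in $U$ first differ in digit $\ell_0$. If $\ell<\ell_0$, then $d_i=d_j$. If $\ell>\ell_0$, their signs are independent. If $\ell=\ell_0$, then $\det(d_i,d_j)=\det(u,v)$. Hence $\mathbb E\det(d_i,d_j)=2\varepsilon$, and $\omega_{ij}=\det(c_i,c_j)+2\varepsilon$. For pairs not contained in $U$ we have $\omega_{ij}=\det(c_i,c_j)$. Substituting into $A_t$ gives the claim. ∎

The dyadic splitting of the relation $i<j$ is the familiar one behind logarithmic bounds for triangular truncation; compare [12].

### 3.3 Finding a leaf that fixes few points

The second tool is a version of the Prover–Delayer game of Pudlák and Impagliazzo [13].

A *placement* consists of anchors and of positions in $\mathcal T$ for some free labels, with no three points collinear. Its *size* is the number of free labels placed. It satisfies $b_t=1$ or $b_t=0$ if it orients $t$ positively or negatively, respectively.

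Let $\mathcal A$ be a nonempty family of placements that is closed under removing free labels. An *extension* will always mean an extension within $\mathcal A$, possibly trivial. We say that $\sigma\in\mathcal A$ *forces* a branching condition if every extension that places the labels in the condition satisfies it. Extensions of $\sigma$ force everything that $\sigma$ forces.

**Lemma 2 (Forcing).** *For every tree with $s$ leaves there are a leaf $\nu$ and a placement $\sigma\in\mathcal A$ of size at most $3\log_2s$ that forces all conditions on the path to $\nu$.*

*Proof.* Start at the root with a placement of size $0$. If the current placement forces one of the two conditions at a node, move to that child.

Otherwise each condition is violated by some extension, which then satisfies the other condition. We may assume that these two extensions add only labels occurring in the branching, hence at most three. Move to a child with at most half of the leaves below the current node, and adopt the extension that satisfies, and thus forces, its condition. This second case occurs at most $\log_2s$ times. ∎

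Call a sign of a triple $t$ *realized* if some extension of $\sigma$ gives $t$ that orientation. A realized sign agrees with every forced condition and with the fixings on $T^+$. Choosing each $b_t$ according to the sign of $A_t(w)$ gives the following criterion.

**(R)** *Suppose that $\sigma$ forces the path to $\nu$, and that a random configuration in $X_\nu$ has mean products $w$ such that every $A_t(w)$ has a realized sign and absolute value at least $\varepsilon>\delta$. Then $\nu$ is not $\delta$-closed.*

## 4 Lower Bounds on Certificates

Table 1 lists our bounds for $\delta=2z_n$. The lower bounds apply to every smaller gap as well, including the tolerance $10^{-4}$ of [1].

**Table 1.** Cost of certifying the optimum within a factor of two.

| Label symmetry | Branching | Relaxation | Size |
|---|---|---|---|
| as in [1] | any rule on $x,y,b$ | hull | at least $2^{(1/6-o(1))n}$ leaves |
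| free points sorted | any rule on $x,y,b$ | hull | at least $2^{n^{1/6-o(1)}}$ leaves |
| relabellings identified | uniform bisection | McCormick | $(\Theta(1)/(nz_n))^n$ boxes |

We know of no earlier lower bound on tree size for Heilbronn's problem. The searches in [4, 5] and the solver studies [1, 2, 3] report the effort for particular $n$. The closest theoretical work is that of Khajavirad [15], who shows that linear and semidefinite relaxations for circle packing remain weak under order constraints and simultaneous convexification. Those results concern the relaxations before branching. Dey, Dubey and Molinaro [14] prove exponential lower bounds on trees for certain integer linear programs, allowing more general disjunctions than ours.

### 4.1 Arbitrary branching rules

A tree with $s$ leaves proves no more about $n$ points than is already true of $3\log_2s+O(\log^2n)$ points.

**Theorem 1.** *There is an absolute constant $C$ such that, for $5\le m\le n$ and $\delta<z_m$, every $\delta$-certificate for the unsorted model (2) has at least $2^{m/3-C\log^2n}$ leaves.*

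*Proof.* Put $\varepsilon=z_m$, and let $Q$ be an anchored $m$-point configuration with minimum area $\varepsilon$.

*Step 1: unused points.* Let $\mathcal A$ consist of the placements that use the anchors of $Q$ and send free labels injectively to other points of $Q$. This is the usual adversary for the pigeonhole principle. Given a certificate with $s$ leaves, take $\nu$ and $\sigma$ from Lemma 2. Let $U$ be the set of unplaced labels and $Q'\subseteq Q$ the set of unused points. Then

$$|U|\ge|Q'|\ge m-4-3\log_2s .$$

Put $R=\lceil\log_2(1/\varepsilon)\rceil$. This is $O(\log n)$, since $\varepsilon\ge z_n\ge cn^{-2}$. It suffices to prove $|Q'|\le18(h+1)(R+1)$, so assume the contrary.

Let $G$ be the intersection of $\mathcal T$ with the axis-parallel bounding rectangle of $Q'$. Any label in $U$ can be placed at any point of $Q'$, so all forced bounds on its coordinates hold throughout $G$. Hence $X_\nu$ contains every configuration that agrees with $\sigma$ and has $p_i\in G$ for all $i\in U$.

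*Step 2: an unused point with room.* We claim that there are $q\in Q'$ and vectors $u,v$ with $q\pm u,\ q\pm v\in G$ and $\det(u,v)=a:=2h\varepsilon$.

The polygon $G$ has at most five vertices, so it is a union of at most three triangles. Let $q$ lie in one of them, $V_1V_2V_3$, with barycentric coordinates $\lambda_1,\lambda_2,\lambda_3$, of which $\lambda_1$ is largest. For

$$u=\lambda_2(V_2-V_1),\qquad v=\lambda_3(V_3-V_1),$$

the points $q\pm u$ and $q\pm v$ stay in that triangle. Moreover $|\det(u,v)|=D\lambda_2\lambda_3$, where $D\le1$ is twice its area. If this is at least $a$, we shorten and possibly negate $u$, and the claim follows.

The region $\{0\le\lambda_2,\lambda_3\le1,\ D\lambda_2\lambda_3<a\}$ is covered by the parallelograms

$$\{2^{-j-1}\le\lambda_2\le2^{-j},\ 0\le\lambda_3\le2^{j+1}a/D\}\qquad(0\le j<R)$$

and $\{0\le\lambda_2\le2^{-R},\ 0\le\lambda_3\le1\}$. Each has area at most $a$, so it splits into $h+1$ parallelograms of area below $2\varepsilon$. None of these contains three points of $Q$. There are at most nine choices of a triangle and its vertex $V_1$, so at most $18(h+1)(R+1)$ points of $Q'$ fail. This proves the claim.

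*Step 3: a relaxed solution.* Apply Lemma 1 with $c_i=q$ for all $i\in U$ and the other $c_i$ given by $\sigma$. By Step 1, the random configuration lies in $X_\nu$.

If $|t\cap U|\le1$, then $A_t(w)$ is the signed area of a triangle of $Q$. Its absolute value is at least $\varepsilon$, and its sign is realized by putting the unplaced label, if any, at $q$.

If $|t\cap U|\ge2$, then $A_t(c)=0$ and $A_t(w)=\pm\varepsilon$. Both signs are realized: place the missing labels in $Q'$, and then exchange two of them.

By (R), the leaf $\nu$ is not $\delta$-closed, a contradiction. ∎

**Corollary 1 (Constant gaps need exponential trees).** *Fix an integer $\rho\ge1$. If $\delta\le\rho\Delta_n$, and in particular if $\delta\le\rho z_n$, every $\delta$-certificate for the unsorted model has at least $2^{(1/(3\rho)-o(1))n}$ leaves.*

*Proof.* Proposition 1 gives $z_m>\delta$ for some $m=n/\rho-o(n)$. ∎

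For trees that branch only on coordinates, each extension in Lemma 2 adds one label, and the bound becomes $2^{(1/\rho-o(1))n}$.

### 4.2 The sorted model

After sorting, labels can no longer be exchanged. We instead give each label its own vertical strip. This shows how expensive it is to improve the elementary bound $O(1/n)$ by a factor $M$.

**Theorem 2.** *There are absolute constants $c,C>0$ such that, for $n\ge5$, $M\ge C\log n$ and $\delta\le1/(Mn)$, every $\delta$-certificate for the sorted model has at least $2^{cM/\log M}$ leaves. In particular, for fixed $\rho$ and $\delta\le\rho\Delta_n$, it has at least $2^{n^{1/6-o(1)}}$ leaves.*

*Proof.* The second statement follows from the first and (1), with $M=1/(\rho n\Delta_n)$. For the first, put

$$\varepsilon=\frac2{Mn},\qquad g=\frac1{10n},\qquad k=\Bigl\lfloor\frac{10^{-5}M}{\log M}\Bigr\rfloor,\qquad\Lambda=k(1+\log k).$$

For $C$ large enough we have $k\ge9$, $M\ge2400h$, $\varepsilon\le\frac1{40}$ and $\Lambda\le10^{-5}M$. Among at most $k$ real numbers with mutual distances at least $\gamma$, the reciprocals of the pairwise distances sum to at most $\Lambda/\gamma$. Define

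$$J_i=[0.2+2ig,\ 0.2+(2i+1)g],\qquad Y^-=[0.2,0.25],\qquad Y^+=[0.35,0.4].$$

The intervals $J_i$ lie in $[0.2,0.4]$, and $J_i,J_j$ are at distance at least $|i-j|g$.

Let $\mathcal A$ consist of the placements of size at most $k$, with the standard anchors, such that:

- each placed free label $i$ lies in $J_i\times(Y^-\cup Y^+)$;
- the ordinates of placed free labels differ pairwise by at least $1/(100k)$;
- all triangles have area at least $\varepsilon$.

*Step 1: adding a point.* We claim that a placement of size below $k$ can be extended to any unplaced label $j$, at any prescribed $x\in J_j$, with ordinate in either prescribed interval $Y^\pm$. This is a greedy strip-avoidance argument of the kind used by Schmidt [16].

Two placed points whose abscissae differ by $d>0$ span an area below $\varepsilon$ with $(x,y)$ for an interval of $y$ of length $4\varepsilon/d$. Pairs of free labels therefore exclude a total length of at most $4\varepsilon\Lambda/g=80\Lambda/M$. By Remark 1, pairs containing one anchor exclude at most $4k\cdot40\varepsilon\le80\Lambda/M$, and pairs of anchors exclude nothing in $S$. The separation of ordinates excludes at most $\frac1{50}$. The total is below $\frac1{20}$, the length of $Y^\pm$, which proves the claim.

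*Step 2: clearing a horizontal line.* Suppose that a $\delta$-certificate has at most $2^{k/9}$ leaves. Lemma 2 gives a leaf $\nu$ and a forcing placement $\sigma$ of size at most $k/3$.

For any placement in $\mathcal A$, call $x\in[0.2,0.4]$ *blocked* if $(x,0.3)$ spans an area below $\varepsilon$ with two placed points. A pair whose ordinates differ by $d>0$ blocks a length of at most $4\varepsilon/d$, and pairs of anchors block nothing. The blocked length is thus at most

$$4\varepsilon\cdot100k\Lambda+4k\cdot20\varepsilon\le480\,\varepsilon k\Lambda .$$

Call a free label $j$ blocked if the whole middle third of $J_j$ is blocked. The number of blocked labels, placed or not, is at most

$$\frac{480\,\varepsilon k\Lambda}{g/3}=\frac{28800\,k\Lambda}M<\frac k3 .$$

As long as some unplaced label is blocked, place it using Step 1. Blocked labels remain blocked, so at every stage fewer than $k/3$ labels have been added. The process ends with an extension, again called $\sigma$, of size at most $2k/3\le k-3$. It still forces the path to $\nu$, and Step 1 can be applied three more times.

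Let $U$ be its set of unplaced labels. For $j\in U$ choose $c_j=(\xi_j,0.3)$, with $\xi_j$ an unblocked point of the middle third of $J_j$. The other $c_i$ are given by $\sigma$.

*Step 3: mixing.* By Step 1, every forced bound on a label $j\in U$ holds throughout $J_j\times[0.25,0.35]$. Apply Lemma 1 with

$$u=(g/3,\,0),\qquad v=(0,\,120h/M).$$

Here $\det(u,v)=2h\varepsilon$ and $120h/M\le0.05$. The random configuration is sorted and satisfies all forced bounds, so it lies in $X_\nu$.

*Step 4: areas and signs.* We verify (R) according to the number of unplaced labels in $t$. If there is none, there is nothing to check.

If there is one, say $j$, then $|A_t(w)|=|A_t(c)|\ge\varepsilon$, because $\xi_j$ is unblocked. Step 1 provides positions for $j$ vertically above and below $c_j$. As $A_t$ is affine in $y_j$, one of them realizes the sign.

If there are two, let $q$ be the placed point of $t$. Its distance from the line $y=0.3$ is at least $0.05$, so $|A_t(c)|\ge g/40\ge2\varepsilon$. Hence $A_t(w)$ has the sign of $A_t(c)$ and absolute value at least $\varepsilon$. Order the three points by abscissa. Their orientation is determined by whether the middle point lies above or below the segment joining the outer two. Suppose $q$ lies above $y=0.3$. If $q$ is the middle point, place both other labels in $Y^-$. If $q$ is an outer point, place the middle label in $Y^-$ and the other outer label in $Y^+$. In both cases the orientation is that of $c$. If $q$ lies below the line, exchange $Y^-$ and $Y^+$.

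If there are three, then $A_t(c)=0$ and $A_t(w)=\varepsilon$. Placing the middle label in $Y^-$ and the outer ones in $Y^+$ realizes the positive sign.

By (R), $\nu$ is not $\delta$-closed. So every $\delta$-certificate has more than $2^{k/9}$ leaves. ∎

Sorting does help for weaker targets. There the exponent in Theorem 2 is correct up to a power of $M$. The construction counts points in strips, as Monji, Modir and Kocuk [3] do to tighten variable bounds.

**Proposition 2 (Certificates from one strip).** *Fix $\gamma>0$. If $M$ is sufficiently large and $n\ge M^{6+\gamma}$, the sorted model has a $1/(Mn)$-certificate with at most $n\,2^{M^{6+\gamma}}$ leaves, all closed by the McCormick relaxation.*

*Proof.* Let $m=\lceil M^{6+\gamma/2}\rceil$ and $B=\lfloor(n-4)/m\rfloor\ge n/(2m)$. Form $B$ consecutive blocks of $m$ free labels. For $j=1,\dots,B-1$ in turn, branch on the last abscissa of block $j$ at the threshold $j/B$, and continue in the upper child. This produces $B$ nodes. In the $j$-th, sorting confines block $j$ to a vertical strip of width $1/B$.

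Below that node, split the range $[0,1]$ of each ordinate in block $j$ into $L=\lceil3Mm\rceil$ equal parts. Consider a relaxed solution $(p,w)$ at a leaf. By (1) for the square, some triple $t$ of the block has

$$|A_t(p)|\le m^{-7/6+o(1)}/B\le1/(2Mn).$$

By (3), $|A_t(w)-A_t(p)|\le3/(4BL)\le1/(2Mn)$. So every leaf is closed, and there are $BL^m\le n\,2^{M^{6+\gamma}}$ of them. ∎

**Remark 2 (Trees of polynomial size).** By Theorem 1, the bound certified by a polynomial-size tree for the unsorted model is $\Omega(\log^{-4}n)$. For the sorted model it is $\Omega(1/(n\log n\log\log n))$ by Theorem 2, while $n^2$ leaves suffice for $1/(n(\log n)^{1/7})$ when $n$ is large. Sorting thus gains a factor $n^{1-o(1)}$, but no such tree certifies a power saving over $1/n$.

### 4.3 Uniform bisection

Now bisect all coordinate ranges in turn, as the longest-edge rule does on $[0,1]^{2n}$. For $N=1,2,4,\dots$ the search passes through the *$N$-boxes*, which confine each point to a square of the grid of mesh $1/N$.

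Let $G_n(\delta)$ be the number of these boxes, over all $N$, that are not $\delta$-closed for the McCormick relaxation of (2). Boxes that differ by a permutation of the free labels are counted once. The ancestors of such a box are not closed either, so even a search that discards all relabelled duplicates must process $G_n(\delta)$ boxes.

**Theorem 3.** *For each fixed real $\rho>1$ there are $c,C>0$ such that, for large $n$,*

$$\Bigl(\frac c{nz_n}\Bigr)^n\le G_n(\rho z_n)\le\Bigl(\frac C{nz_n}\Bigr)^n .$$

*In particular, $n^{(1/6-o(1))n}\le G_n(\rho z_n)\le n^n$.*

Like Erdős's construction in [17], the lower bound keeps areas away from zero by a congruence. Here the congruence is imposed on the relaxed products.

*Proof.* Put $\delta=\rho z_n$ and $\varepsilon=2\delta$. We may assume $\varepsilon\le\frac1{40}$.

*Step 1: coarse boxes survive.* Let $N$ be the largest power of two with $N^{-2}\ge20\varepsilon$. Take an $N$-box that contains the standard anchors and assigns the free labels to arbitrary grid squares inside $S$, repetitions allowed. Put each free point at the centre of its square. Give the products $w_{ii}$, and all products involving an anchor, their exact values.

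By (3), the numbers $\omega_{ij}$ for free $i<j$ can be chosen independently, each in a closed interval of length $N^{-2}\ge20\varepsilon$. This interval contains at least five odd multiples of $2\varepsilon$. For each anchor $l$, the inequality $|A_{lij}(w)|<\varepsilon$ holds on an open interval of $\omega_{ij}$ of length $4\varepsilon$, and so excludes at most one of them. Choose a multiple that no anchor excludes.

For three free labels, $2A_t(w)$ is now a signed sum of three odd multiples of $2\varepsilon$. Hence $A_t(w)$ is an odd multiple of $\varepsilon$. Triples with at least two anchors have their exact areas, which are at least $\frac1{40}$, and those in $T^+$ are positively oriented. Thus $z=\varepsilon>\delta$ is feasible, and the box is not closed.

*Step 2: counting them.* For large $n$, the square $S$ contains at least $N^2/100\ge L:=1/(16000\,\delta)$ grid squares. Up to relabelling, Step 1 therefore gives at least

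$$\frac{L^{n-4}}{(n-4)!}\ge\Bigl(\frac Ln\Bigr)^{n-4}\ge\Bigl(\frac L{2n}\Bigr)^n$$

boxes. The last inequality holds for large $n$ because $L=O(n^2)$.

*Step 3: fine boxes are closed.* In an $N$-box, (3) gives $|A_t(w)-A_t(p)|\le3/(4N^2)$. Since $p$ is anchored, some triple has $|A_t(p)|\le z_n$. So a box can survive only if $N^2<3/(4(\rho-1)z_n)$. There are $O(\log n)$ such values of $N$. Up to relabelling, each contributes at most

$$N^8\binom{N^2+n}{n}\le N^8\Bigl(\frac{e(N^2+n)}n\Bigr)^n$$

boxes. Since $N=O(n)$ and $nz_n\le1$ for large $n$, the upper bound follows. The last statement of the theorem follows from (1) for $z_n$. ∎

## 5 Conclusion and Outlook

Under branching on single coordinates and orientations, the model of [1] needs exponentially many leaves for any constant gap, however well its products are convexified. With sorted free points it still needs $2^{n^{1/6-o(1)}}$ leaves. For uniform bisection with McCormick relaxations, the $n$-th root of the number of surviving boxes, up to relabelling, has order $1/(nz_n)$. Every better upper bound on Heilbronn's function therefore strengthens the last two lower bounds.

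The constants are too weak to predict the effort for $n=9$. The results also do not cover branching on general hyperplanes, or cuts that use the area constraints and the product equations jointly, such as the packing inequalities of [3]. These are the natural places to look for shorter certificates. Within the present setting, the main open question is whether the sorted model also requires $2^{\Omega(n)}$ leaves.
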